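\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\e{\mathrm{e}}
\def\Var{\mathsf{Var}}

\title{Number of correctable moments of length of Pitman partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[3]

\begin{abstract}\noindent
Let $K$ be the length of a Pitman partition of $n$ with a fixed parameter $\alpha\in(0,1)$ and a parameter $\theta>-\alpha$, and let $S$ be the corresponding $\alpha$-diversity.
Tsukuda corrected $K/n^\alpha$ so as to bring its mean closer to that of $S$.
This paper determines how far such corrections can go: we find, up to constant factors, the largest $m$ for which a deterministic function of $K$ has exactly the same first $m$ moments as $S$.
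As $n\to\infty$ with fixed $\theta$, the answer is $n^{\alpha/(1+\alpha)}$ for nondecreasing functions.
For arbitrary functions it is $n^{\kappa/(1+\alpha)}$, where $\kappa$ is the median of $\alpha$, $2(\alpha+\theta)$ and $2\alpha$.
When $\theta\to\infty$ and $\theta/n\to0$, the two answers are $\theta(n/\theta)^{\alpha/(1+\alpha)}$ and $\theta(n/\theta)^{2\alpha/(1+\alpha)}$.
In both regimes, one increasing function attains the optimal order for nondecreasing functions and also minimizes the Kolmogorov distance to $S$ up to a constant factor.
\end{abstract}

\vspace{5truemm}
\par
\textbf{MSC2020 subject classifications}: 60C05, 62E20, 41A55.

\section{Introduction}

Let $n$ be a positive integer, $\alpha\in(0,1)$ and $\theta>-\alpha$.
Write $\beta=\theta/\alpha$ and $(x)_i=x(x+1)\cdots(x+i-1)$, with $(x)_0=1$.
A \textit{Pitman partition} of $n$ \cite{P95,P06} is a random integer partition that has $l_i$ parts of size $i$ $(i=1,\ldots,n)$ with probability
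\[
n!\,\frac{\alpha^{k-1}(\beta+1)_{k-1}}{(\theta+1)_{n-1}}\prod_{i=1}^n\left(\frac{(1-\alpha)_{i-1}}{i!}\right)^{l_i}\frac1{l_i!}
\qquad\Bigl(\sum_i il_i=n,\quad k=\sum_i l_i\Bigr).
\]
Its number of parts $K$ is called its length. With $\psi(z)=1-(1-z)^\alpha$, we have
\begin{equation}\label{PL}
p_k=\P(K=k)=\frac{n!}{\alpha\,k!}\frac{(\beta+1)_{k-1}}{(\theta+1)_{n-1}}\,[z^n]\psi(z)^k\qquad(k=1,\ldots,n).
\end{equation}
For fixed $\theta$, the variable $K/n^\alpha$ converges in distribution to the \textit{$\alpha$-diversity} $S=S_{\alpha,\theta}$.
The density of $S$ is $Bx^\beta g(x)$ $(x>0)$, where
\begin{equation}\label{gser}
B=\frac{\Gamma(\theta+1)}{\Gamma(\beta+1)},\qquad
g(x)=\frac1\pi\sum_{i=1}^\infty\frac{(-x)^{i-1}}{(i-1)!}\Gamma(i\alpha)\sin(\pi i\alpha).
\end{equation}
Moreover, for $r=1,2,\ldots$,
\begin{equation}\label{mom}
\begin{split}
\mu_r=\E[S^r]&=(\beta+1)_r\frac{\Gamma(\theta+1)}{\Gamma(\theta+r\alpha+1)},\\
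\E[(K+\beta)_r]&=(\beta+1)_r\prod_{i=1}^{n-1}\left(1+\frac{r\alpha}{i+\theta}\right)=\mu_r\frac{\Gamma(n+\theta+r\alpha)}{\Gamma(n+\theta)}.
\end{split}
\end{equation}
For these facts, see Pitman~\cite[Chapter 3]{P06} and Yamato and Sibuya~\cite{YS}.
The last line also follows by induction, because in the sequential construction of the partition the length increases by one with probability $\alpha(K+\beta)/(n+\theta)$ when $n$ is replaced by $n+1$.

Tsukuda~\cite{T} computed the term of order $n^{-\alpha}$ in $\E[(K/n^\alpha)^r]-\mu_r$, and also evaluated $\E[K^r]$ when $\theta\to\infty$ with $\theta/n\to0$.
As an application, he proposed the corrected variable
\begin{equation}\label{Tcor}
\frac{K}{n^\alpha-\theta\Gamma(\theta+\alpha)/\Gamma(\theta+1)},
\end{equation}
whose mean is $\mu_1+O(n^{-2\alpha}+n^{-1})$ for fixed $\theta$.
This paper asks how far this idea can be taken.

We call any function $f:\{1,\ldots,n\}\to\mathbb R$ a \textit{correction}; it may depend on $n$, $\alpha$ and $\theta$.
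We say that $f$ \textit{matches $m$ moments} if
\begin{equation}\label{match}
\E[f(K)^r]=\E[S^r]\qquad(r=1,\ldots,m).
\end{equation}
Let $M$ be the supremum of the number of moments matched by a correction, and let $M^\uparrow$ be the same supremum over nondecreasing corrections.
Our goal is to find the orders of $M^\uparrow$ and $M$ for fixed $\alpha$ under both asymptotic regimes of \cite{T}.
Theorems~\ref{thmM} and~\ref{thmA} give the following table, in which every entry is both an upper and a lower bound up to a constant factor.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cc}
 & M^\uparrow & M\\ \hline
\text{fixed }\theta\in(-\alpha,-\alpha/2] & n^{\alpha/(1+\alpha)} & n^{\alpha/(1+\alpha)}\\
\text{fixed }\theta\in[-\alpha/2,0] & n^{\alpha/(1+\alpha)} & n^{2(\alpha+\theta)/(1+\alpha)}\\
\text{fixed }\theta\ge0 & n^{\alpha/(1+\alpha)} & n^{2\alpha/(1+\alpha)}\\
\theta\to\infty,\ \theta/n\to0 & \theta(n/\theta)^{\alpha/(1+\alpha)} & \theta(n/\theta)^{2\alpha/(1+\alpha)}
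\end{array}
\]
Thus the errors evaluated in \cite{T} can be removed completely from polynomially many moments at once.
Corrections of the type \eqref{Tcor} cannot do this: for fixed $\theta$, an increasing affine correction always leaves an error of order at least $n^{-\alpha}$ in one of the first three moments (Theorem~\ref{thmAff}).

\begin{remark}
Several refinements of the limit theorem for $K$ are known.
Dolera and Favaro~\cite{DF} proved that the Kolmogorov distance between $K/n^\alpha$ and $S$ is $O(n^{-\alpha})$ for fixed $\theta>0$.
Contardi, Dolera and Favaro~\cite{CDF} and Ribeiro~\cite{R} proved central limit theorems when $\theta$ is proportional to $n$.
Peng and Zhou~\cite{PZ} obtained precise large and moderate deviations; our auxiliary Lemma~\ref{local} is a cruder estimate of that kind.
To our knowledge, the exact matching problem \eqref{match} has not been studied.
\end{remark}

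\begin{remark}
Condition \eqref{match} says that the $f(k)$ are the nodes of a quadrature formula of degree $m$ for the law of $S$, with the prescribed weights $p_k$.
For equal weights on a bounded interval, sharp orders were found by Bernstein~\cite{Be}, Kuijlaars~\cite{Ku}, Kane~\cite{Ka} and, for all doubling densities, Gilboa and Peled~\cite{GP}.
Ehler et al.~\cite{EEGGP} treated prescribed weights on compact manifolds.
These results do not apply here, since the law of $S$ has unbounded support and is not doubling.
We do, however, use ideas from this field.
The use of a flow together with a topological argument in Lemma~\ref{flow} is due to Bondarenko, Radchenko and Viazovska~\cite{BRV}.
Our upper bounds test \eqref{match} against powers of a localized kernel, as in \cite{GP}.
Lemma~\ref{poly} is a version, uniform in $\theta$, of the restricted range and Markov inequalities for exponential weights; see Lubinsky~\cite{Lu}.
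\end{remark}

\section{Asymptotic regime}

Throughout the paper, $\alpha\in(0,1)$ is fixed, and we work under one of the regimes
\begin{gather}
n\to\infty\ \text{ with fixed }\theta>-\alpha,\label{R1}\\
n\to\infty,\quad\theta\to\infty,\quad\theta/n\to0.\label{R2}
\end{gather}
Under \eqref{R2}, the target $S=S_{\alpha,\theta}$ in \eqref{match} varies with $\theta$.
Unless a regime is specified, every estimate is asserted under both regimes, for all sufficiently large $n$.
The letters $c$ and $C$ denote positive constants that may change at each occurrence.
They depend only on $(\alpha,\theta)$ under \eqref{R1} and only on $\alpha$ under \eqref{R2}.
The same applies to the constants in $O(\cdot)$, and $x\asymp y$ means $cy\le x\le Cy$.

Put
\begin{gather*}
\tau=\max\{1,\theta\},\qquad \gamma=2\beta+1,\qquad \rho=\frac1{1-\alpha},\qquad h=n^{-\alpha},\\
y_*=\tau^{(1-\alpha)/2},\qquad k_*=\frac{y_*^2}{h}=\tau\left(\frac n\tau\right)^\alpha,\qquad \sigma=\frac{k_*}{\sqrt\tau},\qquad p^*=\max_kp_k.
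\end{gather*}
Then $\gamma+1=2(\beta+1)\asymp\tau$, $\tau=o(k_*)$, $k_*=o(n)$ and $\sigma\to\infty$.

It is convenient to work with $Y=\sqrt S$. Let $F$ and $W$ be its distribution function and density.
The function $g$ is continuous and positive on $[0,\infty)$, and $g(x)x^{1-\rho/2}\exp(bx^\rho)$ has a finite positive limit as $x\to\infty$, where $b=(1-\alpha)\alpha^{\alpha\rho}$.
This is the classical behavior of the positive stable density near the origin; see Zolotarev~\cite[Section 2.5]{Z}.
Hence
\begin{equation}\label{W}
W(y)\asymp By^\gamma\e^{-V(y)}\quad(y>0),\qquad V(y)=b|y|^{2\rho}+\left(1-\frac\rho2\right)\log(1+y^2).
\end{equation}
By the Stirling formula and \eqref{W},
\begin{equation}\label{small}
By_*^{\gamma+1}=\e^{O(\tau)},\qquad F(y)=\e^{O(\tau)}By^{\gamma+1}=\e^{O(\tau)}\left(\frac{y^2}{y_*^2}\right)^{\beta+1}\quad(0<y\le y_*).
\end{equation}
With an integer $m\ge\tau$ we associate the scales
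\[
R=m^{(1-\alpha)/2},\qquad N=m^{(1+\alpha)/2},\qquad\delta=\tau/N.
\]
They satisfy $RN=R^{2\rho}=m$ and $1/N\le\delta\le y_*\le R$.
The letter $A$ always denotes the constant $A\ge3$ of Lemma~\ref{poly}.

Finally, the tails of $K$ and $Y$ will be compared through the function
\[
\Psi(t)=\frac{t}{H(L(t))}\quad(t>0),\qquad L(t)=1+\max\{0,-\log t\},\qquad H(x)=\sqrt x\left(1+\frac x\tau\right)^{\alpha-1/2}.
\]
We have $H(1)\asymp1$ and $0<xH'(x)/H(x)<1$.
Thus $t\asymp t'$ implies $\Psi(t)\asymp\Psi(t')$.
Also, $\Psi(t)/t$ is nondecreasing, so that for $\lambda\ge1$
\begin{equation}\label{Psi}
\Psi(t)\le\lambda\Psi(t')\quad\text{implies}\quad t\le\lambda t'.
\end{equation}

\section{Results}

\subsection{Affine corrections}

We begin with the class of corrections that contains \eqref{Tcor}.

\begin{theorem}\label{thmAff}
Under \eqref{R1}, for all sequences $a_n\in\mathbb R$ and $b_n>0$,
\[
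\liminf_{n\to\infty}\ n^\alpha\max_{r=1,2,3}\bigl|\E[(a_n+b_nK)^r]-\mu_r\bigr|>0.
\]
\end{theorem}

\begin{proof}
Let $X=h(K+\beta)$. By \eqref{mom}, $\E[X^r]=\mu_r-h\binom r2\mu_{r-1}+o(h)$, where $\mu_0=1$.
Write $a_n+b_nK=(1+hu_n)X+hv_n$, and suppose that all three errors are $o(h)$ along a subsequence.
Comparing variances and then means shows that $u_n$ and $v_n$ are bounded along it.
Any limit point $(u,v)$ satisfies
\[
u\frac{\mu_r}{\mu_{r-1}}+v=\frac{r-1}2\qquad(r=1,2,3),
\]
so the three ratios $\mu_r/\mu_{r-1}$ are in arithmetic progression.
However, $\alpha\mu_r/\mu_{r-1}$ is the value at $x=\theta+r\alpha$ of
\[
\frac{\Gamma(x+1-\alpha)}{\Gamma(x)}=\frac{1-\alpha}{\Gamma(\alpha)}\int_0^1(1-t^x)t^{-\alpha}(1-t)^{\alpha-2}dt,
\]
which is strictly concave in $x>0$. This is a contradiction.
\end{proof}

\subsection{Nondecreasing corrections}

Let $d_{\rm Kol}(f)=\sup_x|\P(f(K)\le x)-\P(S\le x)|$.
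Since $S$ has no atoms, every correction satisfies $d_{\rm Kol}(f)\ge p^*/2$.
The order of $p^*$ is given in Lemma~\ref{lemK}(iv).

\begin{theorem}\label{thmM}
Under \eqref{R1} or \eqref{R2},
\[
M^\uparrow\asymp\tau\left(\frac n\tau\right)^{\alpha/(1+\alpha)}.
\]
Moreover, there is a nonnegative, strictly increasing correction $f$ that matches at least $c\tau(n/\tau)^{\alpha/(1+\alpha)}$ moments and satisfies $d_{\rm Kol}(f)\le Cp^*$.
\end{theorem}

The proof rests on two lemmas, which will also be used for arbitrary corrections.
The first supplies test polynomials for the upper bounds.

\begin{lemma}\label{kernel}
Let $x_0\in\mathbb R$, and let $y_0\in[0,AR]$ be such that $y_0^2$ is nearest to $x_0$.
For every integer $d\ge1$, there is a real polynomial $\ell$ of degree at most $d$ with
\[
\ell(x_0)\ge1,\qquad|\ell(y^2)|\le\frac{C}{1+d|y-y_0|/R}\quad(0\le y\le AR).
\]
If $x_0=0$, then also $\ell(y^2)\ge1/2$ for $0\le y\le R/d$.
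\end{lemma}

\begin{proof}
Let $u(x)=1-2x/(AR)^2$, let $T_i$ be the Chebyshev polynomials, and put
\[
\ell(x)=\frac{1+2\sum_{i=1}^dT_i(u(x))T_i(u(y_0^2))}{1+2\sum_{i=1}^dT_i(u(y_0^2))^2}.
\]
Then $\ell(y_0^2)=1$. If $x_0\ne y_0^2$, then $u(y_0^2)=\pm1$ and $\pm u(x_0)>1$, so $\ell(x_0)\ge1$.

Write $y=AR\sin(\phi/2)$ and $y_0=AR\sin(\phi_0/2)$ with $\phi,\phi_0\in[0,\pi]$. Then
\[
\ell(y^2)=\frac{D(\phi-\phi_0)+D(\phi+\phi_0)}{D(0)+D(2\phi_0)},\qquad D(t)=\frac12+\sum_{i=1}^d\cos it=\frac{\sin((d+1/2)t)}{2\sin(t/2)}.
\]
Since $D\ge-D(0)/2$, the denominator is at least $d/2$.
The upper bound follows from $|D|\le D(0)$ and
$|\sin\frac{\phi+\phi_0}2|\ge|\sin\frac{\phi-\phi_0}2|\ge c|y-y_0|/R$.
If $\phi_0=0$ and $y\le R/d$, then $d\phi\le\pi/A\le\pi/3$, which gives the last assertion.
\end{proof}

An \textit{arrangement} is a partition of $(0,\infty)$ into intervals $I_1,\ldots,I_n$, in any order, such that $\P(Y\in I_k)=p_k$ for every $k$.
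Given an arrangement, we couple $K$ and $Y$ by requiring $Y\in I_K$.
The second lemma turns an arrangement with short intervals into a correction.

\begin{lemma}\label{flow}
There are constants $a\in(0,1/3)$ and $\varepsilon>0$ with the following property.
Let $m/\tau\to\infty$, $J=[a\delta,AR]$ and $j\in\{1,2\}$. Suppose that an arrangement satisfies, for every $k$,
\begin{equation}\label{cell}
p_k\le\frac\varepsilon N\left(\frac\delta y\right)^{j-1}W(y)\qquad(y\in I_k\cap J).
\end{equation}
Then there is a nonnegative correction $f$ that matches $m$ moments, and whose values $f(k)$ are distinct and ordered in the same way as the intervals $I_k$.
If $j=2$, then $|f(K)-S|\le\delta^2/\tau$ on the event $\{\delta\le Y\le AR\}$.

If $m=o(n)$, then \eqref{cell} holds automatically for those $k$ with $p_k\le C\e^{-cn}$.
\end{lemma}

\begin{proof}
The constant $a$ will be chosen small, and $\varepsilon=a^2/16$. Put
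\[
Z=Y^j,\qquad X=(\inf I_K)^j,\qquad T=(a\delta)^j/\tau,\qquad G=\{3a\delta\le Y\le AR\}.
\]
By \eqref{cell}, the density of $Z$ is at least $8p_k/T$ on the interval $\{y^j:y\in I_k\cap J\}$, so the length of this interval is at most $T/8$.
On $G$ we have $Z\ge(a\delta)^j+2T$, so $I_K$ does not reach down to $a\delta$. Therefore
\begin{equation}\label{close}
0\le X\le Z\ \text{ always},\qquad Z-X\le T/8\ \text{ and }\ Z\ge3T\ \text{ on }G.
\end{equation}

For $u\in\mathbb R^m$, let $Q(x)=\sum_{r=1}^mu_rx^{2r/j}$ and $\mu=\E|Q'(Z)|$.
Then $q(y)=Q'(y^j)$ is an even or odd polynomial of degree at most $2m$, and $\|q\|=\mu$ in the notation of Lemma~\ref{poly}.
Repeated use of Lemma~\ref{poly}(iii) gives $\E|Q^{(i+1)}(Z)|\le(C\tau/\delta^j)^i\mu$.
By the Taylor formula, $\Omega=\sup_{|x-Z|\le2T}|Q'(x)-Q'(Z)|$ satisfies
\begin{equation}\label{osc}
\E[\Omega]\le(\e^{Ca^j}-1)\mu\le\mu/8
\end{equation}
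if $a$ is small.

Next, $|Q(X)-Q(Z)|+T|Q'(Z)|\le(Z+T)q^*(Y)$.
Here $Z+T\le10\tau T$ if $Y<3a\delta$, and $Z+T\le2Y^2$ if $Y>AR$.
By Lemma~\ref{poly}(i) and (ii),
\begin{equation}\label{bad}
\E\bigl[|Q(X)-Q(Z)|+T|Q'(Z)|;\,G^c\bigr]\le\bigl\{10\tau T(Ca^c)^\tau+2R^2\e^{-m}\bigr\}\mu\le T\mu/8
\end{equation}
if $a$ is a small constant and $m$ is large, because $T/R^2\ge a^2/m^2$. This fixes $a$.

Let $\chi(v)=\max\{-1,\min\{1,v\}\}$, and let $\Phi_t^u$ be the flow on $[0,\infty)$ of
\[
\frac{dx}{dt}=\min\{1,x/T\}\,\chi(Q'(x)).
\]
The right-hand side is bounded by $1$ in absolute value, is locally Lipschitz in $(x,u)$, and vanishes at $x=0$.
Hence $\Phi_T^u(x)$ is nonnegative, strictly increasing in $x$ and continuous in $u$.
The polynomial $Q$ does not decrease along any trajectory.
On $G$, \eqref{close} shows that $\Phi_t^u(X)\ge T$ and $|\Phi_t^u(X)-Z|\le2T$ for $0\le t\le T$.
As $v\chi(v)\ge|v|-1$, it follows that on $G$
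\[
Q(\Phi_T^u(X))-Q(X)\ge T(|Q'(Z)|-\Omega-1),\qquad|Q(X)-Q(Z)|\le\frac T8(|Q'(Z)|+\Omega).
\]
Together with \eqref{osc} and \eqref{bad}, these inequalities yield
\[
\E[Q(\Phi_T^u(X))]-\E[Q(Z)]\ge T\left(\frac78\mu-\frac9{64}\mu-\frac18\mu-1\right)\ge T\left(\frac\mu2-1\right).
\]
The left-hand side is the inner product of $u$ with
\[
\Xi(u)=\bigl(\E[\Phi_T^u(X)^{2r/j}]-\mu_r\bigr)_{r=1}^m.
\]
Since $u\mapsto\mu$ is a norm on $\mathbb R^m$, this inner product is positive on a large sphere.
By the Brouwer fixed point theorem, the continuous map $\Xi$ has a zero $u$.
For this $u$, the correction $f(k)=\Phi_T^u((\inf I_k)^j)^{2/j}$ has the required properties; note that $2T\le\delta^2/\tau$ when $j=2$.

Finally, let $y\in J$. Then $y/y_*\ge a\delta/R=a\tau/m$ and $V(y)\le Cm$.
By \eqref{W} and \eqref{small}, $W(y)\ge\e^{-Cm}y^{-1}(a\tau/m)^{C\tau}\ge\e^{-Cm}$.
Thus the right-hand side of \eqref{cell} is at least $\e^{-Cm}$, which proves the last assertion.
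\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmM}]
\textit{Upper bound.}
Suppose that a nondecreasing $f$ matches $m$ moments.
Let $l=\lceil\beta+\tau+3\rceil$, so that $\tau\le l\le C\tau$ and $2l-\gamma-3\ge\tau$.
We may assume that $m>2l$.
Then $d=\lfloor(m-1)/(2l)\rfloor$ satisfies $\delta\le R/d\le C\delta$.
By Lemma~\ref{poly}(i), every polynomial $Q$ of degree at most $m$ that is nonnegative on $[0,\infty)$ satisfies
\begin{equation}\label{range}
\E[Q(S)]\le2\E[Q(S);\,Y\le AR].
\end{equation}

We first locate $f(1)$. Let $Q=\ell^{2l}$, where $\ell$ is given by Lemma~\ref{kernel} with $x_0=0$.
By \eqref{small},
\[
\E[Q(S)]\ge4^{-l}F(\delta)\ge\e^{-C\tau}B\delta^{\gamma+1}.
\]
For $\lambda\ge1$, \eqref{range} and \eqref{W} give
\begin{align*}
\E[SQ(S)]&\le2\lambda^2\delta^2\E[Q(S)]+CB\int_{\lambda\delta}^\infty y^{\gamma+2}\left(\frac{C\delta}y\right)^{2l}dy\\
&\le2\lambda^2\delta^2\E[Q(S)]+\e^{C\tau}\lambda^{-\tau}B\delta^{\gamma+3}.
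\end{align*}
Taking for $\lambda$ a large constant, we obtain $\E[SQ(S)]\le C\delta^2\E[Q(S)]$.
On the other hand, $Q\ge0$ on $\mathbb R$ and $f(K)\ge f(1)$, so \eqref{match} gives $\E[SQ(S)]\ge f(1)\E[Q(S)]$.
Hence $f(1)\le C\delta^2$.

Now apply Lemma~\ref{kernel} with $x_0=f(1)$.
Since $y_0\le C\delta$, the new polynomial satisfies $|\ell(y^2)|\le C/(1+y/\delta)$ on $[0,AR]$.
By Lemma~\ref{lemK}(ii), \eqref{match}, \eqref{range} and \eqref{small},
\[
\e^{-C\tau}\left(\frac{\tau h}{y_*^2}\right)^{\beta+1}\le p_1\le\E[\ell(S)^{2l}]\le\e^{C\tau}B\delta^{\gamma+1}\le\e^{C\tau}\left(\frac{\delta^2}{y_*^2}\right)^{\beta+1}.
\]
As $\beta+1\asymp\tau$, this gives $\tau h\le C\delta^2$.
Equivalently, $m^{1+\alpha}\le C\tau n^\alpha$, which is the desired bound.

\textit{Lower bound.}
Let $m=\lfloor c_0\tau(n/\tau)^{\alpha/(1+\alpha)}\rfloor$, where $c_0\in(0,1)$ is chosen at the end; the other constants in this step do not depend on $c_0$.
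Then $m/\tau\to\infty$, $m=o(n)$ and
\begin{equation}\label{c0}
\delta/N=\delta^2/\tau\ge h/c_0.
\end{equation}
Arrange $I_1,\ldots,I_n$ from left to right, so that $\P(K<k)\le F(y)\le\P(K\le k)$ for $y\in I_k$.
We claim that
\begin{equation}\label{claim}
p_k\le ChW(y)/y\qquad(k\le n/4,\ y\in I_k\cap J).
\end{equation}

By \eqref{small} and Lemma~\ref{lemK}(ii), there is a constant $C_1\ge1$ such that
\[
\P(K\le k)\le F\bigl(\sqrt{C_1(k+\tau)h}\bigr)\qquad\text{whenever }C_1(k+\tau)\le k_*.
\]
Let $\eta=c_1^2/(2C_1)$, with $c_1$ from Lemma~\ref{lemY}(ii).

Suppose first that $k\le\eta k_*$.
Since $\tau=o(k_*)$, every $y\in I_k$ satisfies $y^2\le C_1(k+\tau)h\le c_1^2y_*^2$.
If also $y\in J$, then $y^2\ge a^2\tau h/c_0$ by \eqref{c0}.
This forces $k\ge2\tau$ when $c_0$ is small, and then $y^2\le2C_1kh$.
Lemmas~\ref{lemK}(ii) and~\ref{lemY}(ii) give
\[
ckp_k/\tau\le\P(K<k)\le F(y)\le CyW(y)/\tau.
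\]
Thus $p_k\le CyW(y)/k\le ChW(y)/y$.

Suppose next that $\eta k_*<k\le n/4$.
Lemmas~\ref{lemK}(iii) and~\ref{lemY}(i) give
\[
c\Psi(\sigma p_k)\le\min\{F(y),1-F(y)\}\le C\Psi\left(\frac{\sigma hW(y)}{y+y_*}\right),
\]
and \eqref{claim} follows from \eqref{Psi}.

By \eqref{c0} and \eqref{claim}, condition \eqref{cell} with $j=2$ holds for $k\le n/4$ if $c_0$ is a small constant.
For $k>n/4$ it holds by Lemma~\ref{lemK}(i) and the last assertion of Lemma~\ref{flow}.
We thus obtain a nonnegative, strictly increasing $f$ that matches $m$ moments.

\textit{Kolmogorov distance.}
Now that $c_0$ is fixed, $\delta^2/\tau\le Ch$.
Lemma~\ref{flow} gives
\[
d_{\rm Kol}(f)\le\sup_x\P(|S-x|\le Ch)+F(\delta)+\P(Y>AR).
\]
Here $F(\delta)\le(C\tau/k_*)^{\beta+1}$ by \eqref{small}.
Lemma~\ref{poly}(i) with $q=1$ gives $\P(Y>AR)\le\e^{-m}\le C/\sigma$, because $\sigma\le Cm^2$.
Under \eqref{R1}, the density of $S$ is at most $C\max\{1,x^{\min\{\beta,0\}}\}$, so the sum is $O(h+h^{\beta+1})$.
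Under \eqref{R2}, the first term is $O(h\tau^{\alpha-1/2})=O(1/\sigma)$ by Lemma~\ref{lemY}(iii), and the second is at most $C2^{-\beta}\tau/k_*\le C/\sigma$.
In both cases the sum is $O(p^*)$ by Lemma~\ref{lemK}(iv).
\end{proof}

\subsection{Arbitrary corrections}

The upper bound in Theorem~\ref{thmM} arises because the mass $p_1$ must be placed at the smallest node.
Without monotonicity, that position can be filled by the tiny masses from the upper tail of $K$.
The next theorem measures the resulting gain.

\begin{theorem}\label{thmA}
Under \eqref{R1} or \eqref{R2},
\[
M\asymp\tau\left(\frac n\tau\right)^{\kappa/(1+\alpha)},\qquad
\kappa=\begin{cases}
\alpha&(-\alpha<\theta\le-\alpha/2),\\
2(\alpha+\theta)&(-\alpha/2\le\theta\le0),\\
2\alpha&(\theta\ge0).
\end{cases}
\]
The lower bound is attained by a nonnegative, injective correction.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemK}(iv), when $\theta\ge-\alpha/2$,
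\begin{equation}\label{reform}
\tau\left(\frac n\tau\right)^{\kappa/(1+\alpha)}\asymp\left(\frac{\tau^{\alpha/2}}{p^*}\right)^{2/(1+\alpha)}.
\end{equation}

\textit{Upper bound.}
Suppose that $f$ matches $m\ge2\tau$ moments, and choose $k$ with $p_k=p^*$.
Apply Lemma~\ref{kernel} with $x_0=f(k)$ and $d=\lfloor m/2\rfloor$.
By \eqref{match} and \eqref{range},
\[
p^*\le\E[\ell(S)^2]\le C\,\E\bigl[(1+N|Y-y_0|)^{-2}\bigr]\le C\sup_y\P(y\le Y\le y+1/N).
\]
If $\theta\ge-\alpha/2$, then $\gamma\ge0$, and $W\le C\tau^{\alpha/2}$ by \eqref{W} under \eqref{R1} and by Lemma~\ref{lemY}(iii) under \eqref{R2}.
Hence $N\le C\tau^{\alpha/2}/p^*$, and the bound follows from \eqref{reform}.
If $\theta<-\alpha/2$, the supremum is $O(N^{-2(\beta+1)})$, whereas $p^*\asymp h^{\beta+1}$.
Hence $m^{1+\alpha}=N^2\le Cn^\alpha$.

\textit{Lower bound.}
For $\theta\le-\alpha/2$, Theorem~\ref{thmM} suffices. Assume that $\theta>-\alpha/2$.
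Rank the masses $p_1,\ldots,p_n$ from the smallest to the largest, breaking ties arbitrarily.
Place the intervals of ranks $1,3,5,\ldots$ successively from the left end of $(0,\infty)$, and those of ranks $2,4,6,\ldots$ successively from the right end.

Fix $k$, and let $t_1\le\cdots\le t_r$ be the masses of lower rank than $p_k$.
Put $\Sigma=t_1+\cdots+t_{r-1}$.
Both $t_r+t_{r-2}+\cdots$ and $t_{r-1}+t_{r-3}+\cdots$ are at least $\Sigma/2$, and the corresponding intervals lie on opposite sides of $I_k$. Therefore
\begin{equation}\label{sides}
\min\{F(y),1-F(y)\}\ge\Sigma/2\qquad(y\in I_k).
\end{equation}

To bound $\Sigma$ from below, take $i_0$ from Lemma~\ref{lemK}(iv).
Let $t=c_2\min\{p_k,1/\sigma\}$, where the constant $c_2$ is so small that $t<p_{i_0}$.
If $t<p_{\lceil n/5\rceil}$, then $p_k\le C\e^{-cn}$ by Lemma~\ref{lemK}(i), since $\sigma\le n$.
Such $k$ are covered by the last assertion of Lemma~\ref{flow}.

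Otherwise, the first $i>i_0$ with $p_i\le t$ satisfies $i\le\lceil n/5\rceil$.
Apply Lemma~\ref{lemK}(iii) at $i$ with $\eta=1$.
It gives $p_i\asymp p_{i-1}>t$, so $p_i\asymp t$.
It also gives at least $\max\{2,c\sigma/H(L(\sigma p_i))\}$ indices whose masses lie between $ct$ and $Ct$, with $c$ and $C$ independent of $c_2$.
If $c_2$ is small enough, all these masses are smaller than $p_k$, and at most one of them is missing from $\Sigma$.
Fixing such a $c_2$, we get
\[
\Sigma\ge c\Psi(\sigma p_i)\ge c\Psi(\min\{\sigma p_k,1\}).
\]
Now \eqref{sides}, Lemma~\ref{lemY}(i) and \eqref{Psi} show that, for $y\in I_k$,
\[
\min\{\sigma p_k,1\}\le C\sigma hW(y)/y_*=C\tau^{-\alpha/2}W(y).
\]
Since $p^*\ge c/\sigma$, we have $p_k\le Cp^*\min\{\sigma p_k,1\}$. Consequently,
\[
p_k\le Cp^*\tau^{-\alpha/2}W(y)\qquad(y\in I_k).
\]

Take $m=\lfloor c_0\tau(n/\tau)^{\kappa/(1+\alpha)}\rfloor$.
Then $m/\tau\to\infty$, and $m=o(n)$ because $\kappa<1+\alpha$.
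By \eqref{reform}, condition \eqref{cell} holds with $j=1$ if $c_0$ is a small constant.
Lemma~\ref{flow} gives the required correction.
\end{proof}

\begin{remark}
The two transitions in Theorem~\ref{thmA} have different causes.
Below $\theta=0$, the largest atom of $K$ is of larger order than $n^{-\alpha}$.
Below $\theta=-\alpha/2$, the density of $\sqrt S$ is unbounded.
Under \eqref{R1}, the ratio $M/M^\uparrow$ stays bounded if and only if $\theta\le-\alpha/2$.
\end{remark}

\section{Technical lemmas}

This section proves the estimates used above. None of the proofs depends on Section 3.

For a polynomial $q$, put
\[
\|q\|=\frac12\int_{\mathbb R}|q(y)|W(|y|)dy,\qquad q^*(r)=\max_{z\in\mathbb C,\,|z|\le r}|q(z)|.
\]
If $q$ is even or odd, then $\|q\|=\E|q(Y)|$.

\begin{lemma}\label{poly}
There is a constant $A\ge3$ such that the following hold for all $m\ge\tau$, all polynomials $q$ of degree at most $2m$ and all polynomials $Q$ of degree at most $m$.
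\begin{enumerate}
\item[(i)] $\E[(Y/R)^2q^*(Y);\,Y>AR]\le\e^{-m}\|q\|$.
\item[(ii)] $q^*(\delta)F(a\delta)\le(Ca^c)^\tau\|q\|$ for all $a\in(0,1]$.
\item[(iii)] $\|q'\|\le C(\tau/\delta)\|q\|$ and $\E|Q'(S)|\le C(\tau/\delta^2)\E|Q(S)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $q\ne0$.
The $i$-th Legendre polynomial is bounded by $1$ on $[-1,1]$ and by $(1+2|z|)^i$ on $\mathbb C$.
Expanding $q$ in Legendre polynomials on $[R,2R]$ therefore gives
$q^*(r)\le(Cr/R)^{2m}R^{-1}\int_R^{2R}|q|$ for $r\ge R$.
Since $W\ge BR^\gamma\e^{-Cm}$ on $[R,2R]$ and $\gamma\le Cm$,
\begin{equation}\label{growth}
Br^\gamma q^*(r)\le R^{-1}(Cr/R)^{Cm}\|q\|\qquad(r\ge R).
\end{equation}
The left-hand side of (i) is thus at most
$C\|q\|\int_A^\infty u^2(Cu)^{Cm}\exp(-cmu^{2\rho})du$.
This proves (i) for a large constant $A$, which we now fix.

Define $\tilde V(t)=V(t)$ for $|t|\le3AR$ and $\tilde V(t)=C_2m\log(|t|/R)$ for $|t|>3AR$.
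By \eqref{growth}, if the constant $C_2$ is large, then $\zeta(t)=B|q(t)||t|^\gamma\e^{-\tilde V(t)}$ satisfies $\int_{\mathbb R}\zeta\le C\|q\|$.
On $[-3AR,3AR]$ we have $|V|\le Cm$, $|V'|\le CN$ and $|V''|\le Cm/R^2$.
Hence, for $|y|\le2AR$,
\[
|\tilde V(y+t)+\tilde V(y-t)-2V(y)|\le
\begin{cases}Cmt^2/R^2&(|t|\le R),\\ Cm\log(1+|t|/R)&(|t|>R).\end{cases}
\]
Let $\Pi_v(t)=v/\{\pi(t^2+v^2)\}$ $(v>0)$ be the Poisson kernel.
As $\Pi_v(t)\le v/t^2$, we get $(\Pi_v*\tilde V)(y)\le V(y)+CNv$.

Let $z\in\mathbb C$ have real part $y$ and imaginary part $\pm v$.
Then $\log|q(z)|\le(\Pi_v*\log|q|)(y)$ and $\log|z|=(\Pi_v*\log|\cdot|)(y)$.
The Jensen inequality gives
\[
B|q(z)||z|^\gamma\e^{-V(y)}\le\e^{CNv}(\Pi_v*\zeta)(y).
\]
Integrating with respect to area, we obtain for every $s>0$
\begin{equation}\label{strip}
\iint_{|\Re z|\le2AR,\ |\Im z|\le s}B|q(z)||z|^\gamma\e^{-V(\Re z)}\le Cs\,\e^{CNs}\|q\|.
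\end{equation}

On the annulus $\delta\le|z|\le2\delta$, we have $|z|^\gamma\e^{-V(\Re z)}\ge\delta^\gamma\e^{-C\tau}$, because $\delta\le y_*$.
Use the mean value inequality on discs of radius $\delta/2$ centered on the circle $|z|=3\delta/2$, the maximum principle, and \eqref{strip} with $s=2\delta$.
This gives $B\delta^{\gamma+1}q^*(\delta)\le\e^{C\tau}\|q\|$.
Now (ii) follows from \eqref{small} and $\gamma+1\ge c\tau$.

For (iii), fix $a_0\in(0,1/2]$ such that $q^*(\delta)F(a_0\delta)\le\|q\|$ in (ii), and put $s=a_0/(2N)$.
If $a_0\delta\le|y|\le AR$ and $|z-y|\le s$, then $|z-y|\le|y|/(2\tau)$, so $B|z|^\gamma\e^{-V(\Re z)}\asymp W(|y|)$.
The Cauchy estimate $|q'(y)|\le Cs^{-3}\iint_{|z-y|\le s}|q(z)|$ and \eqref{strip} give
\begin{equation}\label{middle}
\int_{a_0\delta\le|y|\le AR}|q'(y)|W(|y|)dy\le Cs^{-1}\|q\|\le CN\|q\|.
\end{equation}
For $|y|<a_0\delta$, we have $|q'(y)|\le2q^*(\delta)/\delta$, so this region contributes at most $2\|q\|/\delta$ to $\|q'\|$.
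By (i), the region $|y|>AR$ contributes at most $\e^{-1}\|q'\|$.
Since $N=\tau/\delta$, the first inequality in (iii) follows.

For the second, take $q(y)=Q(y^2)$ and use the same three regions.
In the middle region, $|Q'(y^2)|\le|q'(y)|/(2a_0\delta)$, and \eqref{middle} applies.
In the inner region, $|Q'(y^2)|\le2q^*(\delta)/\delta^2$ by the Cauchy estimate for $Q$.
The outer region contributes at most $\e^{-1}\E|Q'(S)|$ by (i).
\end{proof}

\begin{lemma}\label{lemY}
The distribution of $Y$ has the following properties.
\begin{enumerate}
\item[(i)] For all $y>0$, $\min\{F(y),1-F(y)\}\le C\Psi(w)$, where $w=\sigma hW(y)/(y+y_*)$.
\item[(ii)] There is a constant $c_1\in(0,1]$ such that $F(y)\le CyW(y)/\tau$ for $0<y\le c_1y_*$.
\item[(iii)] Under \eqref{R2}, $W(y)\le C\tau^{\alpha/2}$ and $W(y)/y\le C\tau^{\alpha-1/2}$ for all $y>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\sigma h=\tau^{1/2-\alpha}$.
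Under \eqref{R1}, $H(x)\asymp x^\alpha$ for $x\ge1$, and we use \eqref{W} directly.
For $y\le y_*$, we have $w\asymp W(y)\asymp y^\gamma$, $F(y)\asymp yw$ and $H(L(w))\le C/y$.
For $y\ge y_*$, we have $1-F(y)\le Cy^{1-2\rho}W(y)\le Cwy^{-2\alpha\rho}$ and $L(w)\le Cy^{2\rho}$.
This proves (i) and (ii) under \eqref{R1}.

Assume \eqref{R2}, and let $U(y)=V(y)-\gamma\log y$. Since $\gamma\to\infty$,
\[
yU'(y)=2\rho by^{2\rho}-\gamma+O(1),\qquad U''(y)\asymp y^{2\rho-2}+\tau y^{-2}\ge c\tau^\alpha.
\]
So $U$ is convex, its minimum point $\bar y$ satisfies $\bar y\asymp y_*$, and $U''\asymp\tau^\alpha$ on $[\bar y,2\bar y]$.
Put $\Delta=U(y)-U(\bar y)$.
As $W$ integrates to $1$, it follows that $W(y)\asymp\tau^{\alpha/2}\e^{-\Delta}$.
By convexity, $CW(y)/|U'(y)|$ bounds $F(y)$ for $y<\bar y$ and bounds $1-F(y)$ for $y>\bar y$.

For a small $c_1$ we have $-U'(y)\ge\gamma/(2y)$ on $(0,c_1y_*]$.
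This proves (ii), and it shows that $\e^{-U(y)}/y$ is increasing there.
Together with $W\le C\tau^{\alpha/2}$, the latter fact gives (iii).

The lower bounds on $U''$ give $\Delta\ge c\tau^\alpha(y-\bar y)^2$ for all $y$, and $\Delta\ge c(y-\bar y)^{2\rho}$ for $y\ge\bar y$.
Considering the cases $\Delta\le\tau$ and $\Delta>\tau$, we deduce that
\[
y+y_*\le C(\Delta+\tau)^{(1-\alpha)/2},\qquad|y-\bar y|\le C\sqrt\Delta\,(\Delta+\tau)^{-\alpha/2}.
\]
In particular, $w\asymp\e^{-\Delta}y_*/(y+y_*)\ge c\e^{-2\Delta}$.
If $\Delta\le1$, then $\Psi(w)\ge c$, and (i) is clear.
If $\Delta>1$, then $L(w)\le C\Delta$.
Since $|U'(y)|\ge\Delta/|y-\bar y|$, we obtain
\[
\min\{F(y),1-F(y)\}\le\frac{Cw\,\tau^{\alpha-1/2}(y+y_*)}{\sqrt\Delta\,(\Delta+\tau)^{\alpha/2}}\le\frac{Cw}{H(\Delta)}\le C\Psi(w).\qedhere
\]
\end{proof}

\begin{lemma}\label{lemK}
The distribution of $K$ has the following properties.
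\begin{enumerate}
\item[(i)] $p_k\le\e^{-cn}$ for $k\ge n/5$.
\item[(ii)] $p_1\ge\e^{-C\tau}(\tau/k_*)^{\beta+1}$, and $\P(K\le k)\le\e^{C\tau}\{(k+\tau)/k_*\}^{\beta+1}$ for $k\le k_*$.
Moreover, $\P(K<k)\ge ckp_k/\tau$ for $2\tau\le k\le k_*$.
\item[(iii)] Fix $\eta\in(0,1]$, and allow the constants to depend on $\eta$.
If $\eta k_*\le k\le n/4$, then $\sigma p_k\le C$ and
\[
p_i\asymp p_k\quad\text{for all integers $i$ with }|i-k|\le2+\frac{c\sigma}{H(L(\sigma p_k))}.
\]
In particular, $\min\{\P(K<k),\P(K>k)\}\ge c\Psi(\sigma p_k)$.
\item[(iv)] $p^*\asymp1/\sigma$ if $\theta\ge0$, and $p^*\asymp h^{\beta+1}=n^{-\alpha-\theta}$ if $\theta<0$.
In both cases there is an integer $i_0\in[k_*,Ck_*]$ with $p_{i_0}\ge c/\sigma$.
\end{enumerate}
\end{lemma}

We derive this from a local estimate for $\theta=0$. Let $p_k^0$ denote $p_k$ for $\theta=0$.

\begin{lemma}\label{local}
There is a smooth function $\Lambda$ on $(0,n/2]$ with
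$\Lambda(x)\asymp x\Lambda'(x)\asymp x^2\Lambda''(x)\asymp(xh)^\rho$ such that
\[
p_k^0\asymp h(1+kh)^{\rho/2-1}\e^{-\Lambda(k)}\qquad(1\le k\le n/2).
\]
Moreover, $p_k^0\le\e^{-cn}$ for $k\ge n/5$.
\end{lemma}

\begin{proof}
By \eqref{PL}, $p_k^0=\frac{n}{\alpha k}[z^n]\psi(z)^k$.
The coefficients $\psi_i$ $(i\ge1)$ of $\psi$ satisfy $\psi_i\asymp i^{-1-\alpha}$.
For $s>0$, let $\xi,\xi_1,\xi_2,\ldots$ be independent with common law $\P(\xi=i)=\psi_i\e^{-si}/\psi(\e^{-s})$.
The mean $\E[\xi]$ decreases from $\infty$ to $1$ as $s$ increases; let $s_0$ be the point where it equals $2$.
For $s\le s_0$,
\[
\E[\xi^r]\asymp s^{\alpha-r}\quad(r=1,2,3),\qquad\Var(\xi)\asymp s^{\alpha-2}.
\]
For $x\le n/2$, define $s=s(x)\le s_0$ by $x\E[\xi]=n$. Then $xs^\alpha\asymp ns\asymp(xh)^\rho$.
Put $\Lambda(x)=-x\log\psi(\e^{-s})-ns$. We have $\Lambda(0+)=0$, and differentiation gives
\[
\Lambda'(x)=-\log\psi(\e^{-s})\asymp s^\alpha,\qquad\Lambda''(x)=\frac{\E[\xi]^2}{x\Var(\xi)}\asymp\frac{s^\alpha}x.
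\]
This proves the assertions on $\Lambda$. For every $s>0$,
\begin{equation}\label{tilt}
[z^n]\psi(z)^k=\e^{ns}\psi(\e^{-s})^k\,\P(\xi_1+\cdots+\xi_k=n).
\end{equation}
Taking $s=s(n/5)$ bounds this by $\e^{-\Lambda(n/5)}$ for $k\ge n/5$, which proves the last assertion.

Now let $k\le n/2$, $s=s(k)$, $\nu=(kh)^\rho$ and $v=k\Var(\xi)\asymp\nu/s^2$.
For $0<|t|\le\pi$, the characteristic function $\varphi$ of $\xi$ satisfies
\[
1-|\varphi(t)|^2\ge\P(\xi=1)\sum_{1\le i\le\min\{\pi/|t|,\,s_0/s\}}\P(\xi=i+1)(1-\cos it)\ge c\min\{|t|^\alpha,t^2s^{\alpha-2}\}.
\]
Hence $|\varphi(u/\sqrt v)|^k\le\exp(-c\min\{|u|^\alpha,u^2\})$ for $|u|\le\pi\sqrt v$, provided that $\nu\ge1$.
The sum in \eqref{tilt} has mean $n$, and its Lyapunov ratio is $O(ks^{\alpha-3}v^{-3/2})=O(\nu^{-1/2})$.
By Fourier inversion, the central limit theorem and dominated convergence,
\[
\sqrt{2\pi v}\,\P(\xi_1+\cdots+\xi_k=n)\to1
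\]
along every sequence $(n,k)$ with $\nu\to\infty$.
So there is a constant $C_3$ such that, for $kh\ge C_3$,
\[
p_k^0\asymp\frac nk\frac s{\sqrt\nu}\e^{-\Lambda(k)}\asymp h(kh)^{\rho/2-1}\e^{-\Lambda(k)}.
\]

For $kh\le C_3$, it remains to show that $p_k^0\asymp h$. We have
\[
p_k^0=[z^{n-1}](1-z)^{\alpha-1}\psi(z)^{k-1}
=\frac1\pi\sum_{i=1}^k(-1)^{i-1}\binom{k-1}{i-1}\Gamma(i\alpha)\sin(\pi i\alpha)\frac{\Gamma(n-i\alpha)}{\Gamma(n)}.
\]
The last ratio is at most $(4/n)^{i\alpha}$, so the $i$-th term is bounded by $hC^i\Gamma(i\alpha)/(i-1)!$.
By dominated convergence and \eqref{gser}, $p_k^0/h\to g(x)$ whenever $n\to\infty$ and $kh\to x\in[0,C_3]$.
Since $g$ is positive and continuous on $[0,C_3]$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemK}]
By \eqref{PL},
\begin{equation}\label{ratio}
p_k=B\frac{\Gamma(n)}{\Gamma(n+\theta)}\frac{\Gamma(k+\beta)}{\Gamma(k)}p_k^0,\qquad
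B\frac{\Gamma(n)}{\Gamma(n+\theta)}=\e^{O(\tau)}Bh^\beta=\frac{\e^{O(\tau)}}{hk_*^{\beta+1}}.
\end{equation}
The ratio $p_k/p_k^0$ is at most a power of $n$ under \eqref{R1}, and at most $(\beta+1)_{n-1}/(n-1)!=\e^{o(n)}$ under \eqref{R2}.
Thus (i) follows from Lemma~\ref{local}.

The same lemma gives $p_1^0\asymp h$ and $p_k^0\le Ch$.
The first two bounds in (ii) now follow from \eqref{ratio}, from $\Gamma(\beta+1)=\e^{O(\tau)}\tau^{\beta+1}$ and from
\[
\sum_{i=1}^k\frac{\Gamma(i+\beta)}{\Gamma(i)}=\frac{\Gamma(k+\beta+1)}{(\beta+1)\Gamma(k)}\le C(k+\beta+1)^{\beta+1}.
\]

By \eqref{ratio} and Lemma~\ref{local}, $p_k\asymp\e^{-U(k)}$ for $k\le n/2$, where, up to an additive term independent of $x$,
\[
U(x)=\Lambda(x)-\log\frac{\Gamma(x+\beta)}{\Gamma(x)}+\left(1-\frac\rho2\right)\log(1+xh).
\]
The second and third derivatives of $\log\Gamma$ are $O(x^{-1})$ and $O(x^{-2})$ for $x\ge c$. Hence
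\begin{equation}\label{Uder}
U'(x)=\Lambda'(x)+O(\tau/x),\qquad U''(x)=\Lambda''(x)+O(\tau/x^2)\qquad(1\le x\le n/2).
\end{equation}
Note that $(k_*h)^\rho=\tau$.
If $2\tau\le k\le k_*$, then $|U'|\le C\tau/k$ on $[k/2,k]$.
So $p_{k-i}\asymp p_k$ for $1\le i\le k/(2\tau)$, which proves the last bound in (ii).

For (iii), put
\[
\nu=(kh)^\rho=\tau(k/k_*)^\rho,\qquad s=k/\sqrt\nu,\qquad v=1+s|U'(k)|.
\]
Then $c\tau\le\nu\le k$, so $s\ge\sqrt k\to\infty$.
By \eqref{Uder}, on $[k/2,2k]$ we have $|U'|\le C\nu/k\le C$ and $|U''|\le C/s^2$.
In particular, $v\le C\sqrt\nu$ and $vs\le Ck$.
The Taylor formula gives
\begin{equation}\label{window}
p_i\asymp p_k\qquad(|i-k|\le2+cs/v).
\end{equation}
If $v\le2$, this implies $sp_k\le C$.
If $v>2$, move from $k$ in the direction in which $U$ decreases, by a distance between $c_3vs$ and $2c_3vs$.
For a small constant $c_3$, we stay in $[k/2,2k]$, and $U$ drops by at least $cv^2$.
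This produces at least $cs$ indices $i$ with $p_i\ge cp_k\e^{cv^2}$.
As the total mass is $1$, in both cases
\begin{equation}\label{gauss}
sp_k\le C\e^{-cv^2}.
\end{equation}
If $\nu/\tau$ exceeds a large constant, then $U'(k)\asymp\nu/k$ by \eqref{Uder}, and so $v^2\asymp\nu$.
Otherwise $\nu\asymp\tau$ and $v^2\le C\tau$.
Thus always $\nu\asymp\tau+v^2$, and
\[
\frac\sigma s=\left(\frac\nu\tau\right)^{\alpha-1/2}\asymp\frac{H(v^2)}v\le Cv.
\]
By \eqref{gauss}, $\sigma p_k\le C\e^{-cv^2}$, and therefore $v^2\le CL(\sigma p_k)$.
It follows that $s/v\asymp\sigma/H(v^2)\ge c\sigma/H(L(\sigma p_k))$.
Together with \eqref{window}, this proves (iii).

Under \eqref{R1}, we have $p_k\asymp h(kh)^\beta(1+kh)^{\rho/2-1}\e^{-\Lambda(k)}$ for $k\le n/2$.
This and (i) give (iv), with $i_0=\lceil k_*\rceil$.

Under \eqref{R2}, \eqref{ratio} gives
$p_k\le\e^{C\tau}k_*^{-1}\{(k+\beta)/k_*\}^\beta\le1/k_*$ for $k\le\eta k_*$, if $\eta$ is a small constant.
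With (i) and (iii), this shows that $p^*\le C/\sigma$.
Finally, \eqref{mom} gives $\E[K]\sim k_*/\alpha$.
Since $1+2x\le(1+x)^2$, it also gives
\[
\Var(K)\le\E[(K+\beta)_2]-\E[K+\beta]^2\le\frac{\E[K+\beta]^2}{\beta+1}\le C\sigma^2.
\]
By the Chebyshev inequality, some $i_0=\E[K]+O(\sigma)$ has $p_{i_0}\ge c/\sigma$.
As $\sigma=o(k_*)$, this $i_0$ lies in $[k_*,Ck_*]$.
\end{proof}

\section{Concluding remark}

Theorems~\ref{thmM} and~\ref{thmA} determine $M^\uparrow$ and $M$ only up to constant factors.
We do not know whether the ratios of these quantities to the stated orders converge.
Moreover, our corrections are obtained from a fixed point theorem and are not explicit.
It would be useful to find an explicit correction, or an efficient algorithm, that attains the same orders.

\end{document}
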